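\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{a4}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On absolute continuity and dimension of infinitely divisible distributions with polynomial Fourier decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
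We prove that an infinitely divisible distribution on $\R^d$ whose characteristic function is $O(|u|^{-\beta})$ is absolutely continuous if $\beta>d/4$, which is half of the threshold for general measures. It can be singular if $\beta\le 2d/15$. As $\beta\downarrow0$, the least Hausdorff dimension of such a distribution is asymptotic to $\beta\log(d/\beta)$, in contrast to the value $2\beta$ for general measures.
\end{abstract}

\section{Introduction}

An infinitely divisible distribution (IDD) $\mu$ on $\R^d$ is described by a covariance matrix $\Sigma$, a drift $\gamma$ and a L\'evy measure $\nu$ through the L\'evy--Khintchine formula
\[
\phi(u):=\F\mu(u)=\exp\Big(-\tfrac12\langle u,\Sigma u\rangle+i\langle\gamma,u\rangle+\int\big(e^{i\langle u,x\rangle}-1-i\langle u,x\rangle\one_{\{|x|\le1\}}\big)\nu(\dd x)\Big).
\]
Writing $\lesssim$ for an inequality that holds up to a constant factor, we say that $\phi$ \emph{decays with order} $\beta>0$ if
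\begin{equation}
|\phi(u)|\lesssim(1+|u|)^{-\beta+\eps}\quad\text{for every }\eps>0.\label{eq:decay}
\end{equation}
We ask how much regularity of $\mu$ is forced by \eqref{eq:decay} when nothing else is known about the triplet.

The question goes back to \citet{hw}. If $\beta>d$, Fourier inversion gives a continuous density, and if $\beta>d/2$, Plancherel's theorem gives a square integrable one. Decay of every order, and hence smoothness, is treated by \citet{kallenberg} and \citet{ks}. For a finite order, precise results are available when $\nu$ has some structure, see \citet{wolfe} for self-decomposable and \citet{grt} for isotropic unimodal laws. \citet{trabs} identifies the order and the smoothness of the density when the symmetrization of $|x|\nu(\dd x)$ has a density of bounded variation near the origin. In these classes $\nu$ is absolutely continuous near the origin, so that the mere existence of a density is not an issue \citep[Thm.~27.7]{sato}.

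In general it is an issue. There are singular IDDs with $\phi(u)\to0$ \citep{brown}, and semi-self-decomposable laws may have polynomial decay and still pass from singularity to absolute continuity only at a positive convolution power \citep{watanabe,ls}. \citet{tucker} gives a necessary and sufficient criterion, which is not expressed through the decay of $\phi$. To our knowledge, the only conclusions on absolute continuity and dimension that have been drawn from \eqref{eq:decay} alone are those valid for all probability measures: $\mu$ is absolutely continuous if $\beta>d/2$, and
\[
\dim\mu:=\inf\{\dim_H B:\ B\text{ Borel},\ \mu(B)>0\}\ge\min(2\beta,d).
\]
For general measures both statements are optimal, as the measures of \citet{salem} and \citet[Chap.~17 and 18]{kahane} show. Divisibility of a finite order $n$ does not help. Indeed, for $d=1$ and $\beta<1/2$, the Brownian image of a suitable Cantor measure has decay of order $\beta/n$ and a support of box dimension $2\beta/n$. Its $n$-th convolution power satisfies \eqref{eq:decay} and has dimension $2\beta$.

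We will show that infinite divisibility changes the answer. Every IDD satisfying \eqref{eq:decay} with $\beta>d/4$ is absolutely continuous (Theorem~\ref{thm:ac}). The density need not be square integrable, as $\phi(u)=(1+|u|^2)^{-\beta/2}$ shows. For $\beta\le d/4$, Theorem~\ref{thm:dim} gives
\[
\dim\mu\ge4\beta+\beta\log\frac{d}{4\beta}.
\]
Neither result needs symmetry, regularity of $\nu$ or a lower bound on $|\phi|$. The logarithmic gain is sharp, including its constant: the infimum of $\dim\mu$ over all IDDs satisfying \eqref{eq:decay} is
\[
\beta\log\frac d\beta+\kappa\,\beta\log\log\frac d\beta\qquad\text{with}\quad1-o(1)\le\kappa\le2+o(1)\quad\text{as }\beta/d\to0.
\]
We also construct singular IDDs with $\beta=2d/15$ (see Corollary~\ref{cor:sharp} for both statements). The critical order for absolute continuity therefore lies in $[2d/15,d/4]$. We do not determine its exact value.

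The proof follows the entropy along the convolution semigroup of $\mu$. Its growth is compared with the Dirichlet energy of the square root of the density, an idea used by \citet{ledrappier} for symmetric random walks on groups. Our main tool is a differential inequality which makes the entropy strictly concave in time. It yields both the factor four without symmetry and the logarithm. To pass from entropy to Hausdorff dimension we bound the variance of the information by a local Poincar\'e inequality, following \citet{salez}; see \citet{bhs} for recent results on abelian groups. Since $\nu$ is arbitrary, we first have to discard a small part of the jumps. The step from full dimension to absolute continuity is due to \citet{shmerkin}. The examples adapt the random generators of \citet{ar} and the entropy bound for the dimension used by \citet{watanabe}.

\section{Growth of the entropy}

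We begin with some notation. Let $\T:=\R^d/(2\pi\Z)^d$ with Haar probability measure $\dd y$, and let $|E|$ be the Haar measure of $E\subseteq\T$. For a finite measure $\rho$ on $\T$ and a number $R\ge e^2$ put
\[
L:=\log R,\qquad\psi_\rho(k):=\int(1-\cos\langle k,x\rangle)\rho(\dd x),\quad k\in\Z^d.
\]
To the pair $(\rho,R)$ we attach the L\'evy process $X_t:=R^{-1}W_t+Y_t$ on $\T$, where $W$ is a standard Brownian motion and $Y$ is an independent compound Poisson process with jump measure $\rho$. The density $p_t$ of $X_t$ is smooth and strictly positive on $(0,\infty)\times\T$, and
\begin{equation}
\partial_tp_t=\frac1{2R^2}\Delta p_t+\int\big(p_t(\cdot-z)-p_t\big)\rho(\dd z).\label{eq:forward}
\end{equation}
It is a mixture of translates of the wrapped Gaussian density of variance $t/R^2$. By convexity,
\begin{equation}
\|p_t\|_\infty\le\sum_ke^{-t|k|^2/(2R^2)}\le(1+3Rt^{-1/2})^d,\qquad I(t):=\int\frac{|\nabla p_t|^2}{p_t}\le\frac{dR^2}t.\label{eq:basic}
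\end{equation}
For smooth $f$ let $\Gamma f:=R^{-2}|\nabla f|^2+\int(f(\cdot+z)-f)^2\rho(\dd z)$. We will use the Poincar\'e inequality for IDDs \citep{chen},
\begin{equation}
\Var f(X_t)\le t\,\E[\Gamma f(X_t)].\label{eq:poincare}
\end{equation}
In terms of the transition semigroup it follows from $\Var f(X_t)=\int_0^tP_s\Gamma(P_{t-s}f)(0)\dd s$ and Jensen's inequality $\Gamma(P_sf)\le P_s\Gamma f$.

The entropy at resolution $1/R$ is defined by $H(t):=dL-\int p_t\log p_t$. By \eqref{eq:basic} and Jensen's inequality,
\begin{equation}
-d\log(1+3t^{-1/2})\le H(t)\le dL.\label{eq:Hrange}
\end{equation}
We compare $p_t$ with its translate by $x\in\T$ through the relative entropy and the Hellinger affinity,
\[
\ell_x(t):=\int p_t(y-x)\log\frac{p_t(y-x)}{p_t(y)}\dd y,\qquad A_x(t):=\int\sqrt{p_t(y-x)p_t(y)}\,\dd y\in(0,1],
\]
and we set
\[
D(t):=\int\ell_x(t)\rho(\dd x),\qquad\En(t):=\int(1-A_x(t))\rho(\dd x).
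\]
By the Cauchy--Schwarz inequality, convolution increases the affinity. Thus $A_x$ is non-decreasing and $\En$ is non-increasing in $t$. If $c_k$ denote the Fourier coefficients of $\sqrt{p_t}$, Parseval's identity gives
\begin{equation}
\sum_k|c_k|^2=1,\qquad\sum_k|k|^2|c_k|^2=\frac{I(t)}4,\qquad\sum_k\psi_\rho(k)|c_k|^2=\En(t).\label{eq:parseval}
\end{equation}
Part (ii) of the following proposition is the differential inequality mentioned in the introduction.

\begin{prop}\label{prop:entropy}
For every pair $(\rho,R)$, all $x\in\T$ and all $0<t\le T$:
\begin{enumerate}
\item[(i)] $D(t)\le H'(t)\le D(t)+d/(2t)$,
\item[(ii)] $-t\ell_x'(t)\ge1-A_x(t)^2$, and in particular $-tD'(t)\ge\En(t)$,
\item[(iii)] $\ell_x(t)\ge-2\log A_x(T)+(1-A_x(T)^2)\log(T/t)$,
\item[(iv)] $H(T)-H(t)\ge4\En(T)\int_t^T\log(T/s)\dd s$.
\end{enumerate}
\end{prop}

\begin{proof}
From \eqref{eq:forward} we get $H'(t)=-\int\partial_tp_t\log p_t=I(t)/(2R^2)+D(t)$, and (i) follows from \eqref{eq:basic}.

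The translate $q_t:=p_t(\cdot-x)$ solves \eqref{eq:forward} as well. With $r:=q_t/p_t$ we have $\ell_x'(t)=\int\partial_tq_t\log r-\int r\,\partial_tp_t$. Moving the generator onto $\log r$ and $r$ gives
\[
-\ell_x'(t)=\frac2{R^2}\int|\nabla\sqrt r|^2p_t+\iint B\big(r(y),r(y+z)\big)p_t(y)\,\dd y\,\rho(\dd z),
\]
where $B(a,b):=a\log(a/b)-a+b$. Since $\log(a/b)\ge2(1-\sqrt{b/a})$, we have $B(a,b)\ge(\sqrt a-\sqrt b)^2$. Hence \eqref{eq:poincare} yields
\[
-t\ell_x'(t)\ge t\,\E[(\Gamma\sqrt r)(X_t)]\ge\Var\sqrt{r(X_t)}=1-A_x(t)^2\ge1-A_x(t).
\]
This proves (ii).

Put $A:=A_x(T)$. Jensen's inequality gives $\ell_x(T)\ge-2\log A$. Integrating (ii) over $[t,T]$, where $A_x\le A$, we obtain (iii). Finally, let $J:=\int_t^T\log(T/s)\dd s=T-t-t\log(T/t)\le T-t$. Then (iii) implies
\[
\int_t^T\ell_x(s)\dd s\ge J\,(-2\log A+1-A^2)\ge4J(1-A).
\]
The last step holds because $A\mapsto-2\log A+1-A^2-4(1-A)$ vanishes at $1$ and has derivative $-2(1-A)^2/A\le0$. Integration with respect to $\rho$ and (i) give (iv).
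\end{proof}

\begin{example*}
The meaning of (ii) is best seen for a standard Poisson process $N_t$ on $\Z$ and the shift $x=1$. There $r(n)=n/t$, so that $\ell_1(t)=\log(1/t)+\E\log(N_t+1)$ and $A_1(t)^2\sim t$ as $t\downarrow0$. Both sides of (ii) tend to one. A jump which occurs with a small probability $t$ carries the information $\log(1/t)$, and this is the origin of the logarithm in our dimension bound.
\end{example*}

Since $D$ is non-increasing, (i) and \eqref{eq:Hrange} give a bound which does not depend on $\rho$:
\begin{equation}
D(t)\le\frac2t\big(H(t)-H(t/2)\big)\le\frac{2d}t\big(L+\log(1+5t^{-1/2})\big).\label{eq:Dbound}
\end{equation}

The entropy only controls the mean of $\log p_t(X_t)$, and this variable need not concentrate. If $\rho$ is the Haar measure, for instance, it is about $dL$ before the first jump and typically bounded afterwards. We next show that concentration can always be restored by removing jumps of total rate $o(L)$.

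\begin{prop}\label{prop:thin}
For every pair $(\rho,R)$ there is a measure $0\le\rho^*\le\rho$ with $(\rho-\rho^*)(\T)\le2dL^{7/8}$ such that the process attached to $(\rho^*,R)$ satisfies
\begin{equation}
\Var\log p_t(X_t)\le410\,d\,t\,L^{11/8}\qquad\text{for all }t\ge3L^{-1/8}.\label{eq:var}
\end{equation}
\end{prop}

\begin{proof}
Let $\delta:=L^{-1/8}$ and $K:=L^{1/4}$. Indicating the jump measure by a superscript, we minimize
\[
w\mapsto H^{w\rho}(\delta)+K\delta\int(1-w)\,\dd\rho
\]
over all measurable $w\colon\T\to[0,1]$. This set is weakly sequentially compact in $L^2(\rho)$. Along a weakly convergent sequence the Fourier coefficients of $p_\delta$ converge and are dominated by $e^{-\delta|k|^2/(2R^2)}$, so that $p_\delta$ converges uniformly. Hence a minimizer $w$ exists, and we put $\rho^*:=w\rho$. Note that $\log(1+5\delta^{-1/2})\le L$ because $L\ge2$. Comparison with $w=1$ and \eqref{eq:Hrange} give $K\delta(\rho-\rho^*)(\T)\le2dL$, which is the first assertion.

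From now on all quantities refer to $\rho^*$. For a Borel set $V$ replace $\rho^*$ by $\rho^*-\eps\rho^*|_V$. At $\eps=0$ the derivative of $p_\delta$ is $-\delta\int_V(p_\delta(\cdot-x)-p_\delta)\rho^*(\dd x)$, and so the derivative of the functional is $\delta\int_V(K-\ell_x(\delta))\rho^*(\dd x)$. It has to be non-negative. Therefore
\[
\ell_x(\delta)\le K\qquad\text{for }\rho^*\text{-almost every }x.
\]

Fix such an $x$ and $t\ge3\delta$. Write $\ell:=\ell_x(\delta)$, $q_s:=p_s(\cdot-x)$, $r_s:=q_s/p_s$ and $Q_s(\dd y):=q_s(y)\dd y$. We claim that
\begin{equation}
\int(\log r_t)^2\,\dd Q_t\le102K\ell.\label{eq:second}
\end{equation}
Let $v\ge2$. The integrand in $\ell=\int(r_\delta\log r_\delta-r_\delta+1)p_\delta$ is non-negative, whence $b:=Q_\delta(r_\delta>e^v)\le\ell/(v-1)\le2\ell/v$. Split $p_\delta=f+g$, where $g$ is the restriction of $p_\delta$ to $\{y:p_\delta(y)>e^vp_\delta(y+x)\}$. Then $\int g=b$ and $f(\cdot-x)\le e^vp_\delta$. In a threefold convolution the shift can be put on any of the factors, and
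\[
p_{3\delta}=f*p_\delta*p_\delta+g*f*p_\delta+g*g*f+g^{*3}\le3f*p_{2\delta}+g^{*3}.
\]
Translating by $x$ and convolving with the law of $X_{t-3\delta}$, we find $q_t\le3e^vp_t+\tilde g$ for some $\tilde g\ge0$ with $\int\tilde g=b^3$. On $\{r_t>6e^v\}$ this implies $q_t\le2\tilde g$. For $z\ge4$ we choose $v=z-\log6\ge z/2$ and conclude that
\[
Q_t(\log r_t>z)\le2b^3\le128\,\ell^3z^{-3}.
\]
Integrating this tail, the set $\{\log r_t>4K\}$ contributes at most $96\ell^3/K\le96K\ell$ to \eqref{eq:second}. On its complement we use
\[
r(\log r)^2\le\big(2+(\log r)_+\big)(r\log r-r+1),\qquad r>0.
\]
With $r=e^z$ this is the inequality $e^{-z}\ge1-z+z^2/2$ for $z\le0$ and $\tanh(z/2)\le z/2$ for $z\ge0$. The complement thus contributes at most $(2+4K)\ell_x(t)\le6K\ell$, and \eqref{eq:second} follows.

Now apply \eqref{eq:poincare} to $\log p_t$. By \eqref{eq:basic}, \eqref{eq:second} and \eqref{eq:Dbound},
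\[
\Var\log p_t(X_t)\le d+102\,tKD(\delta)\le d+408\,d\,t\,KL/\delta\le410\,d\,t\,L^{11/8}.\qedhere
\]
\end{proof}

\section{Minimal entropy under polynomial decay}

We now impose polynomial decay, normalized such that the order at time $t$ equals $t$. Call a pair $(\rho,R)$ \emph{$\eps$-admissible} if
\[
R\ge1/\eps\qquad\text{and}\qquad\psi_\rho(k)\ge\log|k|-\eps L\quad\text{for all }k\in\Z^d\text{ with }0<|k|\le R^2.
\]
Such pairs exist, since $\rho$ may be $2L$ times the Haar measure. Define
\[
S(t):=\lim_{\eps\downarrow0}\ \inf\big\{H(t)/L:\ (\rho,R)\text{ is }\eps\text{-admissible}\big\},\qquad t>0.
\]
The limit is monotone, and $0\le S\le d$ by \eqref{eq:Hrange}. By Proposition~\ref{prop:entropy}(i) and \eqref{eq:Dbound}, the functions $H/L$ are non-decreasing and locally Lipschitz on $(0,\infty)$, uniformly in $(\rho,R)$. In particular, $S$ is continuous.

A sequence $(\rho_n,R_n)$ is \emph{admissible} if its $n$-th term is $\eps_n$-admissible for some $\eps_n\to0$. We mostly suppress the index $n$. Along every admissible sequence $\liminf H(t)/L\ge S(t)$. Admissibility is preserved by two operations. We may replace $R$ by $R^a$ for a fixed $a\in(0,1)$, dropping finitely many terms. We may also replace $\rho$ by the measure $\rho^*$ from Proposition~\ref{prop:thin}, because $\psi_{\rho^*}\ge\psi_\rho-4dL^{7/8}$. The second operation shows that $S$ also controls events of small probability.

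\begin{prop}\label{prop:small}
Let $t>0$ and $s<S(t)$. Along any admissible sequence and for any Borel sets $E_n\subseteq\T$ with $|E_n|\lesssim R_n^{s-d}$ we have $\P(X_t\in E_n)\lesssim L_n^{-5/8}$.
\end{prop}

\begin{proof}
Mark the objects attached to $(\rho^*,R)$ by a star and fix $s'\in(s,S(t))$. As the starred sequence is admissible, $\E\log p_t^*(X_t^*)\le(d-S(t)+o(1))L$. Chebyshev's inequality and \eqref{eq:var} give, uniformly in $z\in\T$,
\[
\P(X_t^*\in E_n-z)\le\P\big(p_t^*(X_t^*)>R^{d-s'}\big)+R^{d-s'}|E_n|\lesssim L^{-5/8}+R^{s-s'}.
\]
It remains to note that $X_t$ is distributed as the sum of $X_t^*$ and an independent variable.
\end{proof}

The lower bound on $\psi_\rho$ is weak at low frequencies. To exploit \eqref{eq:parseval} we therefore have to locate the spectrum of $\sqrt{p_t}$. This is done by applying Proposition~\ref{prop:small} at a coarser resolution.

\begin{prop}\label{prop:freq}
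Let $t>0$. If an admissible sequence satisfies \eqref{eq:var} and $H(t)/L\to h<d$, then
\[
\liminf_{n\to\infty}\frac{\En(t)}L\ge\frac{d-h}{d-S(t)}.
\]
\end{prop}

\begin{proof}
Since $S(t)\le h$, the right-hand side lies in $(0,1]$. Let $a>0$ be smaller than it, and choose $h'>h$ with $(d-h')/a>d-S(t)$. Put $E:=\{p_t\ge R^{d-h'}\}$. Chebyshev's inequality shows that $\int_{E^c}p_t\to0$. Moreover,
\[
|E|\le R^{h'-d}=(R^a)^{s-d}\qquad\text{with}\quad s:=d-(d-h')/a<S(t).
\]
If $\tilde p_t$ is the density attached to $(\rho,R^a)$, Proposition~\ref{prop:small} gives $\int_E\tilde p_t\to0$. Consequently,
\[
\int\sqrt{p_t\tilde p_t}\le\Big(\int_E\tilde p_t\Big)^{1/2}+\Big(\int_{E^c}p_t\Big)^{1/2}\to0.
\]
On the other hand $\tilde p_t=g*p_t$, where $g$ is the wrapped Gaussian density of variance $v:=t(R^{-2a}-R^{-2})$. Jensen's inequality gives $\sqrt{\tilde p_t}\ge g*\sqrt{p_t}$, and thus
\[
\int\sqrt{p_t\tilde p_t}\ge\sum_ke^{-v|k|^2/2}|c_k|^2\ge e^{-t/2}\sum_{|k|\le R^a}|c_k|^2.
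\]
So the last sum tends to zero. By \eqref{eq:basic} and \eqref{eq:parseval} also $\sum_{|k|>R^2}|c_k|^2\le d/(4tR^2)\to0$. On the remaining frequencies $\psi_\rho(k)\ge(a-o(1))L$, and \eqref{eq:parseval} yields $\liminf\En(t)/L\ge a$.
\end{proof}

We are ready to bound $S$ from below. Define
\begin{equation}
\Phi(t):=4t+t\log\frac d{4t}\quad\text{for }0<t\le\frac d4,\qquad\Phi(t):=d\quad\text{for }t\ge\frac d4.\label{eq:Phi}
\end{equation}
On $(0,d/4)$ this function increases from $0$ to $d$ and solves $-t\Phi''(t)=1$.

\begin{prop}\label{prop:S}
We have $S(t)\ge\Phi(t)$ for all $t>0$. If $\Lambda:=\log(d/t)$ exceeds an absolute constant $\Lambda_0$, then also
\[
S(t)\ge t\,(\Lambda+\log\Lambda-\log\log\Lambda-5).
\]
\end{prop}

\begin{proof}
For a given $t_0>0$ there is an admissible sequence with $H(t_0)/L\to S(t_0)$. Passing from $\rho$ to $\rho^*$ removes a convolution factor and so does not increase $H$. As it preserves admissibility, we may assume that \eqref{eq:var} holds. By the Arzel\`a--Ascoli theorem we may also assume that $H/L$ converges locally uniformly on $(0,\infty)$. The limit $h$ is continuous and non-decreasing with
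\[
S\le h\le d\qquad\text{and}\qquad h(t_0)=S(t_0).
\]
We call such a sequence extremal at $t_0$.

\emph{Step 1: $S(t_0)\ge\min(4t_0,d)$.} Suppose that $S(t_0)<d$ and take a sequence which is extremal at $t_0$. Proposition~\ref{prop:freq} gives $\liminf\En(t_0)/L\ge1$. By Proposition~\ref{prop:entropy}(iv),
\[
S(t_0)\ge h(t_0)-h(t)\ge4\int_t^{t_0}\log(t_0/s)\dd s\to4t_0\qquad\text{as }t\downarrow0.
\]
In particular $S=d$ on $[d/4,\infty)$.

\emph{Step 2: $S\ge\Phi$ on $(0,d/4)$.} Otherwise $S-c\Phi$ takes a negative value there for some $c\in(0,1)$. This function is continuous, positive at $d/4$ and has a non-negative lower limit at $0$. Hence it attains a negative minimum over $(0,d/4]$ at an interior point $t_0$, and $S(t_0)<d$. Take a sequence which is extremal at $t_0$. Then $h-c\Phi$ is minimal at $t_0$, too.

Fix $c'\in(c,1)$. By continuity there is an interval $U=[t_0-\eta,t_0+\eta]\subseteq(0,d/4)$ on which $h<d$ and $(d-h)/(d-S)\ge c'$. Proposition~\ref{prop:freq} gives $\liminf\En(t)/L\ge c'$ for each $t\in U$. Write $\Delta_\eta^2f:=f(t_0+\eta)+f(t_0-\eta)-2f(t_0)$. Proposition~\ref{prop:entropy}(i) and (ii) imply
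\[
\Delta_\eta^2H=\int_U(\eta-|t-t_0|)D'(t)\dd t+O(1)\le-\int_U(\eta-|t-t_0|)\frac{\En(t)}t\dd t+O(1).
\]
Dividing by $L$ and applying Fatou's lemma, we obtain
\[
\Delta_\eta^2h\le-c'\int_U(\eta-|t-t_0|)\frac{\dd t}t=c'\Delta_\eta^2\Phi<c\,\Delta_\eta^2\Phi.
\]
Thus $\Delta_\eta^2(h-c\Phi)<0$, which is impossible at a minimum.

\emph{Step 3: the second bound.} Let $\Lambda=\log(d/t_0)$ be large and take a sequence which is extremal at $t_0$. We may assume that $G:=S(t_0)/t_0\le\Lambda+\log\Lambda$. Then $h(t_0)\le2\Lambda de^{-\Lambda}<d/\Lambda$, while $h(d/4)=d$. So $h(T)=d/\Lambda$ for some $T\in(t_0,d/4)$. By Step 1 we have $w:=h(T)/T\ge4$, and hence
\[
M:=\log(T/t_0)=\Lambda-\log\Lambda-\log w\in(0,\Lambda).
\]
Proposition~\ref{prop:freq} gives $\liminf\En(T)/L\ge1-1/\Lambda$.

We first bound $w$. As $\En$ is non-increasing, Proposition~\ref{prop:entropy}(ii) shows that $D(s)\ge D(sT/t_0)+M\En(T)$ for $s\le t_0$. We integrate over $s\in[t,t_0]$, use Proposition~\ref{prop:entropy}(i) and pass to the limit to get
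\[
h(t_0)-h(t)\ge\frac{t_0}T\big(h(T)-h(tT/t_0)\big)+(t_0-t)(M-1).
\]
Let $t\downarrow0$. Since $h(0+)\ge0$ and $t_0<T$, it follows that $G\ge w+M-1$. Therefore $w-\log w\le2\log\Lambda+1$. For large $\Lambda$ this gives $w\le5\log\Lambda$ and
\begin{equation}
M\ge\Lambda-\log\Lambda-\log(5\log\Lambda)\ge\Lambda/2.\label{eq:M}
\end{equation}

Next let $s\le t_0$ and $A:=A_x(T)$. Proposition~\ref{prop:entropy}(iii) and the inequality $AM\ge2\log(AM)$ give
\[
\ell_x(s)\ge(1-A)(M+AM-2\log A)\ge(1-A)(M+2\log M).
\]
Hence $H'\ge\En(T)(M+2\log M)$ on $(0,t_0]$, and in the limit
\[
G\ge(1-1/\Lambda)(M+2\log M)\ge M+2\log M-2.
\]
Inserting \eqref{eq:M} and using $2+\log20<5$ finishes the proof.
\end{proof}

\section{Dimension and absolute continuity}

We return to $\R^d$. Every IDD is a weak limit of compound Poisson laws \citep[Cor.~8.8]{sato}, and the estimates above do not depend on the total jump rate. They therefore carry over to arbitrary triplets. We denote open balls by $B(y,r)$ and use the mass distribution principle: if $\liminf_{r\downarrow0}\log\mu(B(y,r))/\log r\ge s$ for $\mu$-almost every $y$, then $\dim\mu\ge s$.

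\begin{thm}\label{thm:dim}
Let $\mu$ be an infinitely divisible distribution on $\R^d$ whose characteristic function decays with order $\beta>0$. Then $\dim\mu=d$ if $\beta\ge d/4$, and
\[
\dim\mu\ge4\beta+\beta\log\frac d{4\beta}\qquad\text{if }\beta\le\frac d4.
\]
If $\Lambda:=\log(d/\beta)>\Lambda_0$, then moreover $\dim\mu\ge\beta(\Lambda+\log\Lambda-\log\log\Lambda-5)$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:S} it suffices to show that $\dim\mu\ge s$ whenever $0<s<S(\beta)$. For $n\ge2$ let $R_n:=\exp(n^3)$ and consider the open set
\[
F_n:=\big\{y\in\R^d:\ \mu(B(y,1/R_n))>R_n^{-s}\big\}.
\]
A $2/R_n$-separated subset of $F_n$ has at most $R_n^s$ points. Taking a maximal one, we cover $F_n+B(0,1/R_n)$ by at most $R_n^s$ balls of radius $3/R_n$. The image $E_n$ of $F_n+B(0,1/R_n)$ in $\T$ thus satisfies $|E_n|\lesssim R_n^{s-d}$.

Since $F_n$ is open and $\phi$ has no zeros, weak approximation provides a compound Poisson law $\pi_n$ with
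\[
\pi_n(F_n)\ge\tfrac12\mu(F_n)\qquad\text{and}\qquad|\F\pi_n(k)|\le2|\phi(k)|\quad\text{for }k\in\Z^d,\ |k|\le R_n^2.
\]
Let $\rho_n$ be the image in $\T$ of its jump measure, divided by $\beta$. For every $\eps\in(0,\beta)$ and $0<|k|\le R_n^2$, condition \eqref{eq:decay} gives
\[
\psi_{\rho_n}(k)=-\frac1\beta\log|\F\pi_n(k)|\ge\log|k|-\frac{2\eps}\beta L_n-C_\eps.
\]
So $(\rho_n,R_n)$ is admissible. The variable $Y_\beta$ attached to this pair is distributed as the image of $\pi_n$ in $\T$. By Proposition~\ref{prop:small},
\[
\tfrac12\mu(F_n)\,\P(|W_\beta|<1)\le\P(X_\beta\in E_n)\lesssim n^{-15/8}.
\]
By the Borel--Cantelli lemma, $\mu$-almost every $y$ satisfies $\mu(B(y,1/R_n))\le R_n^{-s}$ for all large $n$. Because $\log R_{n+1}/\log R_n\to1$, this implies $\liminf_{r\downarrow0}\log\mu(B(y,r))/\log r\ge s$.
\end{proof}

In particular, no IDD has decay of order $\beta\in(0,d/2)$ and dimension $2\beta$: a Salem measure of dimension strictly between $0$ and $d$ is never infinitely divisible. If $\beta>d/4$, a proper convolution factor of $\mu$ already has full dimension. The remaining factor then produces a density, by the argument of \citet[Lem.~2.1]{shmerkin}.

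\begin{thm}\label{thm:ac}
Let $\mu$ be an infinitely divisible distribution on $\R^d$ whose characteristic function decays with some order $\beta>d/4$. Then $\mu$ is absolutely continuous.
\end{thm}

\begin{proof}
Write $\mu=\mu_1*\mu_2$, where $\mu_1$ and $\mu_2$ are the convolution powers of $\mu$ with exponents $d/(4\beta)$ and $1-d/(4\beta)$. Then $\F\mu_1$ decays with order $d/4$, and $|\F\mu_2(u)|\lesssim(1+|u|)^{-\eps}$ for some $\eps\in(0,d/2)$. By the proof of Theorem~\ref{thm:dim}, the compact sets
\[
G_j:=\big\{y:\ |y|\le j,\ \mu_1(B(y,r))\le jr^{d-\eps}\text{ for all }r>0\big\}
\]
increase to a set of full $\mu_1$-measure. The restriction $\lambda_j:=\mu_1|_{G_j}$ has finite energy of order $d-2\eps$. The Fourier representation of the energy \citep[Lem.~12.12]{mattila} gives
\[
\int|\F\lambda_j(u)|^2|u|^{-2\eps}\dd u=C\iint|x-y|^{2\eps-d}\lambda_j(\dd x)\lambda_j(\dd y)<\infty.
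\]
Hence $\F[\lambda_j*\mu_2]\in L^2(\R^d)$, and $\lambda_j*\mu_2$ is absolutely continuous. These measures converge to $\mu$ in total variation.
\end{proof}

For L\'evy processes the two theorems take the form of a Hartman--Wintner criterion.

\begin{cor}
Let $Z$ be a L\'evy process on $\R^d$ with $\E e^{i\langle u,Z_t\rangle}=e^{-t\Psi(u)}$ and
\[
\liminf_{|u|\to\infty}\frac{\operatorname{Re}\Psi(u)}{\log|u|}\ge\beta\in(0,\infty).
\]
Then $Z_t$ has a Lebesgue density for every $t>d/(4\beta)$. For every $t>0$ and every Borel set $B$ with $\dim_HB<\Phi(\beta t)$, where $\Phi$ is given by \eqref{eq:Phi}, we have $\P(Z_t\in B)=0$.
\end{cor}

\begin{proof}
The characteristic function of $Z_t$ decays with order $\beta t$.
\end{proof}

\section{Singular distributions with polynomial decay}

To see how far these bounds can be improved, we place atoms of equal mass at random positions on a geometric sequence of scales. The randomness gives the decay, and the dimension is bounded by the entropy of the jump counts.

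\begin{prop}\label{prop:example}
Let $m,\tau>0$ and $\eta\in(0,1)$ with $m\eta^2>d$. There is an infinitely divisible distribution $\mu$ on $[0,\infty)^d$ with
\[
(1+|u|)^{-2m\tau}\lesssim|\phi(u)|\lesssim(1+|u|)^{-(1-\eta)m\tau}
\]
which is concentrated on a Borel set of Hausdorff dimension at most $m\tau\big(\log(e/\tau)+\tau/2\big)$.
\end{prop}

\begin{proof}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]^d$, and put $x_j:=e^{-j/m}U_j$. Given these points, let $\mu$ be the law of $\sum_jN_jx_j$ with independent Poisson variables $N_j$ of mean $\tau$. It is infinitely divisible, and
\[
\psi(u):=-\log|\phi(u)|=\tau\sum_{j\ge1}(1-\cos\langle u,x_j\rangle).
\]
The $j$-th summand is at most $\min(2,d|u|^2e^{-2j/m})$. So $\psi(u)\le2m\tau\log(1+|u|)+C$, which is the lower bound on $|\phi|$.

Expanding $e^{2\eta\cos(\cdot)}$ into its Fourier series and using the Riemann--Lebesgue lemma, we see that
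\[
\lim_{|v|\to\infty}\E e^{2\eta\cos\langle v,U_1\rangle}=\frac1{2\pi}\int_0^{2\pi}e^{2\eta\cos z}\dd z=\sum_{l\ge0}\frac{\eta^{2l}}{(l!)^2}<e^{\eta^2}.
\]
Choose $v_0>0$ such that the expectation is at most $e^{\eta^2}$ for $|v|\ge v_0$. For $k\in\Z^d$ with $|k|\ge v_0$ put $n_k:=\lfloor m\log(|k|/v_0)\rfloor$. The exponential Markov inequality gives
\[
\P\Big(\sum_{j\le n_k}\cos\langle k,x_j\rangle\ge\eta n_k\Big)\le e^{-\eta^2n_k}\lesssim|k|^{-m\eta^2},
\]
which is summable in $k$. We can therefore fix a realization with $\psi(k)\ge(1-\eta)m\tau\log(1+|k|)-C$ on $\Z^d$. Since $\sum_j|x_j|<\infty$, the function $\psi$ is Lipschitz, and the bound extends to $\R^d$ with a larger constant.

Using $\log n!\le n(n-1)/2$, the Shannon entropy of $N_1$ satisfies
\[
h_\tau=\tau\log(e/\tau)+\E\log N_1!\le\tau\log(e/\tau)+\tau^2/2.
\]
Fix $\eps>0$. At most $e^{n(h_\tau+\eps)}$ values $(a_1,\dots,a_n)$ of $(N_1,\dots,N_n)$ have probability at least $e^{-n(h_\tau+\eps)}$. By the law of large numbers, $(N_1,\dots,N_n)$ is almost surely one of them for all large $n$. Almost surely $N_j\le j$ eventually, and then $|\sum_{j>n}N_jx_j|<Cne^{-n/m}$ for large $n$ with a non-random $C$. Let $V_n$ be the union of the balls of radius $Cne^{-n/m}$ around the corresponding points $\sum_{j\le n}a_jx_j$. Then $\liminf_nV_n$ has full $\mu$-measure and Hausdorff dimension at most $m(h_\tau+\eps)$. Intersecting over a sequence $\eps\downarrow0$ completes the proof.
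\end{proof}

Two choices of the parameters give the sharpness statements from the introduction.

\begin{cor}\label{cor:sharp}
\begin{enumerate}
\item[(i)] There is a singular IDD on $\R^d$ with $(1+|u|)^{-2d/5}\lesssim|\phi(u)|\lesssim(1+|u|)^{-2d/15}$. Hence the infimum of all orders $\beta$ which force an IDD to be absolutely continuous lies in $[2d/15,d/4]$.
\item[(ii)] Let $\underline d(\beta)$ be the infimum of $\dim\mu$ over all IDDs on $\R^d$ satisfying \eqref{eq:decay}. If $\Lambda:=\log(d/\beta)>\max(\Lambda_0,3)$, then
\[
\Lambda+\log\Lambda-\log\log\Lambda-5\le\frac{\underline d(\beta)}\beta\le\Lambda+2\log\Lambda+6.
\]
The same bounds hold if \eqref{eq:decay} is replaced by $|\phi(u)|\lesssim(1+|u|)^{-\beta}$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i) take $m=10d$, $\tau=1/50$ and $\eta=1/3$ in Proposition~\ref{prop:example}. The resulting law is concentrated on a set of dimension at most $\frac d5(1.01+\log50)<0.99\,d$. The upper end of the interval is Theorem~\ref{thm:ac}.

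The lower bound in (ii) is Theorem~\ref{thm:dim}. For the upper bound take $\eta=1/\Lambda$, $m=2d\Lambda^2$ and $\tau=\beta/((1-\eta)m)$. Then $|\phi(u)|\lesssim(1+|u|)^{-\beta}$ and $100\le1/\tau\le2\Lambda^2e^\Lambda$. As $\Lambda\ge3$, the dimension is at most
\[
\frac{\beta\Lambda}{\Lambda-1}(\Lambda+2\log\Lambda+2)\le\beta(\Lambda+2\log\Lambda+6).\qedhere
\]
\end{proof}

\end{document}
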